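# Convergence criteria and generic convergence orders for discretized mixed-integer optimization problems with differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study one-step discretizations of mixed-integer nonlinear problems that involve the initial and terminal states of an ordinary differential equation. The continuous variables range over a polytope and the integer variables over a finite set. The discrete terminal state is assumed to be continuous in the variables, with uniform error $\varepsilon\to0$. We show that the optimal values converge under a single topological condition, without second-order conditions or stability of the integer feasible set. If the terminal state enters the constraints through a constant matrix of full row rank, the condition is also necessary for the convergence of all one-step methods. For subanalytic reduced data it implies an algebraic rate.

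For data of class $C^r$, $r\ge1$, with $m$ equality constraints and $d$ continuous degrees of freedom, the condition holds for almost every right-hand side if $m\le1$ or $r\ge1+d/2$. The error of the optimal value is then $O(\varepsilon^{\min\{1,r/(d+1)\}})$, up to a logarithmic factor if $r<d+1$. For every consistent Runge–Kutta method, neither the smoothness threshold nor, for $m\ge1$ and $r<d+1$, the exponent can be improved. We apply the topological condition to pipe sizing in gas networks.

**Keywords:** mixed-integer nonlinear programming, optimization with differential equations, optimal value function, convergence order, stable values, Sard's theorem

## 1. Introduction

In the design of pipeline networks and similar systems, discrete decisions interact with differential equations. A common solution strategy replaces the ordinary differential equation (ODE) by a one-step scheme and solves the resulting mixed-integer nonlinear program (MINLP). An arbitrarily small discretization error can change which integer decisions are feasible, so the optimal values need not converge.

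Hante and Schmidt (2019, Theorem 2) obtained convergence for twice continuously differentiable problems whose constraints are linear in the terminal state. For every feasible integer assignment, they require the linear independence constraint qualification (LICQ), strict complementarity and a second-order sufficient condition at the minimizer. They also assume that discretization does not change the set of feasible integer assignments. Their theorem gives no rate.

Several other lines of work bear on the question. Stability under the Mangasarian–Fromovitz constraint qualification (MFCQ) is classical; see Robinson (1976) and Bonnans and Shapiro (2000). Gugat and Hante (2016) treat mixed-integer control problems under a Slater-type condition. Constraint qualifications can be avoided by relaxing or penalizing the constraints, as in Mordukhovich (2006, Chapter 6) and Neuenhofen and Kerrigan (2018), but this changes the MINLP that is solved. Franek and Krčál (2015) characterize topologically the solvability of equations under uniform perturbations, and Franek, Krčál and Wagner (2018) apply this to worst-case optimal values. Finally, Sard's theorem gives LICQ for almost every right-hand side if the data are of class $C^{d+1}$, where $d$ is the number of continuous degrees of freedom; see Spingarn and Rockafellar (1979) and Bolte, Hochart and Pauwels (2018). For $C^2$ data this covers only $d\le1$.

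We work with bounded variables and with methods whose terminal state is continuous in the variables and converges uniformly, with error $\varepsilon$. Example 1 shows that the theorem of Hante and Schmidt also needs such requirements. In this setting, our main result, Theorem 3, improves their theorem in two ways.

First, for a given right-hand side, we replace all their other hypotheses by one topological condition, adapted from the work of Franek and Krčál. Under a rank assumption, it is necessary for the convergence of all one-step methods. For subanalytic reduced data, it yields an algebraic rate.

Second, we determine what can be guaranteed for almost every right-hand side when nothing is assumed about the solutions. For $C^r$ data, $r\ge1$, and $m\ge1$ equality constraints, the answer is as follows.

| Smoothness | Error of the optimal value |
|---|---|
| $r\ge d+1$ | $O(\varepsilon)$ |
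| $r<d+1$, and $m=1$ or $r\ge1+d/2$ | $O\big((\varepsilon\log^2\varepsilon)^{r/(d+1)}\big)$, with optimal exponent |
| $m\ge2$ and $r<1+d/2$ | need not tend to zero |

The first row is the range of Sard's theorem. To our knowledge, the other two rows are new. In the second row no constraint qualification is available, and the values can converge much faster than the minimizers. We obtain the exponent by counting components of sublevel sets. The negative statements hold for the ODE $\dot z=z$ and every consistent Runge–Kutta method (Theorem 4).

Section 2 fixes the problem class. Section 3 treats uniformly perturbed MINLPs, and Section 4 contains the main theorem and its sharpness. Section 5 deals with gas networks, and Section 6 concludes.

## 2. Problem statement

Let $X\subset\mathbb R^n$ be a nonempty polytope, let $\mathcal Z$ be a finite set of integer vectors, and put $K=X\times\mathcal Z$. For right-hand sides $a\in\mathbb R^{\ell_g}$ and $b\in\mathbb R^m$ we consider

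$$
\begin{aligned}
\min_{(x,y)\in K,\ z}\quad& f(x,y,z(0),z(1))\\
\text{s.t.}\quad& g(x,y,z(0),z(1))\le a,\qquad h(x,y,z(0),z(1))=b,\\
&\dot z(t)=\psi(t,z(t),x,y),\quad t\in(0,1),\qquad z(0)=\psi_0(x,y).
\end{aligned}\tag{1}
$$

All functions may be nonlinear in all arguments. Linear constraints on $x$ whose right-hand sides should not be varied, such as flow balances, can be placed in $X$. The number of continuous degrees of freedom is

$$d=\max\{\dim X-m,\,0\}.$$

A one-step method with increment function $\Theta$ and step size $\tau=1/N$ gives

$$
\begin{aligned}
\min_{(x,y)\in K,\ z_0,\dots,z_N}\quad& f(x,y,z_0,z_N)\\
\text{s.t.}\quad& g(x,y,z_0,z_N)\le a,\qquad h(x,y,z_0,z_N)=b,\\
&z_{j+1}=z_j+\tau\,\Theta(j\tau,z_j,x,y,\tau),\quad 0\le j<N,\qquad z_0=\psi_0(x,y).
\end{aligned}\tag{2}
$$

The optimal values of (1) and (2) are denoted by $\varphi$ and $\varphi(\tau)$. Infeasible problems have value $+\infty$, and we set $|\infty-\infty|=0$.

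Throughout, $|\cdot|$ is the maximum norm, $\mathbf 1=(1,\dots,1)$, and vector inequalities are componentwise. If $m=0$ or $\ell_g=0$, the corresponding conditions are void. For $r=j+\alpha$ with an integer $j\ge1$ and $\alpha\in[0,1]$, a function is *of class $C^r$* if it is $C^j$ and its $j$-th derivatives are locally $\alpha$-Hölder continuous. Thus $C^{1,1}$ counts as $r=2$. For functions on $K$, smoothness refers to $x$ in a neighborhood of $X$.

## 3. Optimal values of uniformly perturbed MINLPs

Let $F,G,H$ be continuous on $K$ and consider

$$\varphi=\varphi(a,b)=\min\{F(x,y):(x,y)\in K,\ G(x,y)\le a,\ H(x,y)=b\}.\tag{3}$$

The discretization error depends on $(x,y)$, so perturbing only the right-hand sides is not enough. An *$\varepsilon$-perturbation* of (3) is the same problem with continuous functions $\tilde F,\tilde G,\tilde H$ that differ from $F,G,H$ by at most $\varepsilon$ on $K$. Its optimal value is denoted by $\tilde\varphi$. Let $\Delta(\varepsilon)$ be the supremum of $|\tilde\varphi-\varphi|$ over all $\varepsilon$-perturbations.

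With $\varphi^-(\varepsilon)=\min\{F:G\le a+\varepsilon\mathbf 1,\ |H-b|\le\varepsilon\}$, compactness gives

$$\tilde\varphi\ge\varphi^-(\varepsilon)-\varepsilon,\qquad \lim_{\varepsilon\to0}\varphi^-(\varepsilon)=\varphi.\tag{4}$$

If $\varphi=\infty$, then $\varphi^-(\varepsilon)=\infty$ and $\Delta(\varepsilon)=0$ for small $\varepsilon$.

### 3.1. A given right-hand side

Following Hurewicz and Wallman (1941), we call $b$ a *stable value* of $H$ on a compact set $A\subset K$ if every continuous map $A\to\mathbb R^m$ that is uniformly close enough to $H$ attains $b$. Our condition is the following.

**(SV)** *For every real $c>\varphi$ there is a compact set $A\subset\{F<c,\ G<a\}$ on which $b$ is a stable value of $H$.*

For $C^1$ data, we call a global minimizer $(x^*,y^*)$ *regular* if $x^*\in\operatorname{int}X$ and MFCQ holds there. The latter means that $D_xH$ is surjective and that some vector in its kernel has a negative product with $\nabla_xG_i$ for every active $i$.

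We use the following facts on globally subanalytic sets, called *definable* below (van den Dries, 1998; van den Dries and Miller, 1996).

- The class contains all semialgebraic and all compact subanalytic sets, and it is closed under first-order definitions.
- The members of a definable family have a uniformly bounded number of connected components.
- A definable function of $\varepsilon$ that tends to zero as $\varepsilon\searrow0$ is $O(\varepsilon^\gamma)$ for some $\gamma>0$.
- (Hardt triviality.) Given a definable family of sets with finitely many definable families of subsets, the parameter space splits into finitely many definable pieces. Any two members over the same piece are homeomorphic by a map that respects the subsets.

**Theorem 1.**

*(a) $\Delta(\varepsilon)\to0$ if and only if (SV) holds. If (SV) fails, there is $c>\varphi$ such that, for every $\varepsilon>0$, some $\varepsilon$-perturbation has no feasible point with $F\le c$.*

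*(b) If (SV) holds and $F,G,H$ have subanalytic graphs, then $\Delta(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$.*

*(c) Let $F,G,H$ be $C^1$. If one global minimizer is regular, then (SV) holds. If all are regular, then $\Delta(\varepsilon)=O(\varepsilon)$.*

Part (a) adapts the reduction in Franek, Krčál and Wagner (2018, Section 5). Part (c) is a version of the classical MFCQ theory. The extension problem used for (b) is that of Franek and Krčál (2015).

*Proof.* We may assume $\varphi<\infty$.

(a) Let $A$ be as in (SV). For small $\varepsilon$, every $\varepsilon$-perturbation has a feasible point in $A$, so $\tilde\varphi\le c+\varepsilon$. With (4), this gives $\Delta(\varepsilon)\to0$.

Now let (SV) fail at the level $c'$, and take $c\in(\varphi,c')$. Then $b$ is not a stable value on $A=\{F\le c,\ G\le a-\varepsilon\mathbf 1\}$. Hence some continuous $\tilde H$ with $|\tilde H-H|\le\varepsilon$ omits $b$ on $A$. Extend it to $K$ with the same bound by Tietze's theorem, and take $\tilde F=F$ and $\tilde G=G+\varepsilon\mathbf 1$.

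(b) For $c\in\mathbb R$ and $\varepsilon>0$ put

$$A_{c,\varepsilon}=\{F\le c,\ G\le a-\varepsilon\mathbf 1,\ |H-b|\le2\varepsilon\},\qquad A'_{c,\varepsilon}=A_{c,\varepsilon}\cap\{|H-b|=2\varepsilon\}.$$

Call $(c,\varepsilon)$ *essential* if the restriction of $H-b$ to $A'_{c,\varepsilon}$ has no continuous zero-free extension to $A_{c,\varepsilon}$. Let $c(\varepsilon)$ be the infimum of all $c$ for which $(c,\varepsilon)$ is essential.

If $(c,\varepsilon)$ is essential, every continuous $\tilde H$ with $|\tilde H-H|\le\varepsilon$ attains $b$ in $A_{c,\varepsilon}$. Otherwise $\chi H+(1-\chi)\tilde H-b$, with $\chi=\max\{0,|H-b|/\varepsilon-1\}$, would be a zero-free extension. Therefore $\varphi\le c(\varepsilon)$ and $\tilde\varphi\le c(\varepsilon)+\varepsilon$.

Suppose instead that a zero-free extension $E$ exists. Replacing $H$ by $b+2\varepsilon E/|E|$ on $A_{c,\varepsilon}$ gives a continuous map on $\{F\le c,\ G\le a-\varepsilon\mathbf 1\}$ that omits $b$ and is within $4\varepsilon$ of $H$. By (SV), this is impossible for fixed $c>\varphi$ and small $\varepsilon$. Hence $c(\varepsilon)\to\varphi$.

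Apply Hardt triviality to the sets $A_{c,\varepsilon}$, their subsets $A'_{c,\varepsilon}$, and the subsets given by the signs of the components of $H-b$. Two zero-free maps whose components have the same signs at every point are linearly homotopic in $\mathbb R^m\setminus\{0\}$. By Borsuk's homotopy extension theorem, one has a zero-free extension if and only if the other has. So essentiality is constant on each piece, and $c(\cdot)$ is definable.

The definable function $c(\varepsilon)-\varphi^-(\varepsilon)+\varepsilon$ bounds $\Delta(\varepsilon)$ and tends to zero. This proves (b).

(c) Near a regular minimizer, choose $C^1$ coordinates $(u,w)$ with $u=H$. The MFCQ direction becomes $(0,\xi)$. Let $(u_0,w_0)$ lie in a small fixed neighborhood of the minimizer and satisfy $|u_0-b|\le\varepsilon$ and $G\le a+\varepsilon\mathbf 1$. For a large constant $\Lambda$ and all small $\varepsilon$, the mean value theorem gives

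$$G\le a-\varepsilon\mathbf 1,\quad F\le F(u_0,w_0)+C\varepsilon\qquad\text{on }\{(u,w_0+\Lambda\varepsilon\xi):|u-b|\le\varepsilon\}.$$

Brouwer's theorem, applied to $u\mapsto b+u-\tilde H(u,w_0+\Lambda\varepsilon\xi)$, shows that every continuous $\tilde H$ within $\varepsilon$ of $H$ attains $b$ on this cube. Taking the minimizer itself as $(u_0,w_0)$ gives (SV).

If all minimizers are regular, finitely many of these neighborhoods contain all points attaining $\varphi^-(\varepsilon)$ for small $\varepsilon$. Then $\tilde\varphi$ and $\varphi$ both equal $\varphi^-(\varepsilon)+O(\varepsilon)$. □

### 3.2. Almost every right-hand side

Put $\omega(0)=0$ and, for small $\varepsilon>0$,

$$\omega(\varepsilon)=\begin{cases}\varepsilon&\text{if } r\ge d+1\text{ or }m=0,\\[2pt] (\varepsilon\log^2\varepsilon)^{r/(d+1)}&\text{otherwise.}\end{cases}\tag{5}$$

**Theorem 2.** *Let $F,G,H$ be of class $C^r$, $r\ge1$, and suppose that $m\le1$ or $r\ge1+d/2$. Then, for Lebesgue-almost every $(a,b)$, we have $\Delta(\varepsilon)=O(\omega(\varepsilon))$ as $\varepsilon\to0$.*

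The proof rests on a lemma about a single equation. It says that most levels of a continuous function can be crossed at nearly minimal cost. The counting argument uses the polynomial approximation method of Yomdin (1985). For related bounds on persistence barcodes, see Cohen-Steiner et al. (2010) and Buhovsky et al. (2022).

**Lemma 1.** *Let $W\subset\mathbb R^D$ be a polytope. Let $\Phi$ be the maximum of $J$ functions of class $C^r$ whose $C^r$ norms on $W$ are at most $\Lambda$, and let $\chi:W\to\mathbb R$ be continuous. For $\varepsilon>0$ and $t\in\mathbb R$ put*

$$v(t)=\min\{\Phi(w):w\in W,\ |\chi(w)-t|\le\varepsilon\},\qquad V(t)=\inf_{w(\cdot)}\ \max_{s\in[0,1]}\Phi(w(s)),$$

*where the infimum is over continuous paths in $W$ with $\chi(w(0))<t-\varepsilon$ and $\chi(w(1))>t+\varepsilon$. If $q>1$, $q\ge D/r$ and $0<\eta\le1$, then the set*

$$\{t:\ v(t)<\infty,\ V(t)>v(t)+2\eta\}\tag{6}$$

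*has measure at most $C\varepsilon\eta^{-q}$. The constant $C$ depends only on $W,J,\Lambda,r,q$.*

*Proof.* *Step 1.* For $0<\sigma\le2\Lambda+2$ we construct a set $P_\sigma\subset W$ of at most $C\sigma^{-q}$ points with the following property: every $w\in W$ lies in a connected subset of $W\cap\{\Phi\le\Phi(w)+2\sigma/3\}$ that meets $P_\sigma$.

Cover $W$ by at most $C\sigma^{-q}$ closed cubes $Q$ whose side is a small multiple of $\sigma^{1/r}$. On $Q\cap W$, the function $\Phi$ is within $\sigma/3$ of the maximum $\Pi$ of $J$ Taylor polynomials of degree at most $r$.

The sets of local minimizers of $\Pi$ on $Q\cap W$ form a semialgebraic family, parameterized by $Q$ and the coefficients. They therefore have a uniformly bounded number of connected components. A function has only countably many local minimum values, so $\Pi$ is constant on each component. We put one point of each component into $P_\sigma$.

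For $w\in Q\cap W$, let $\Sigma$ be the component of $Q\cap W\cap\{\Pi\le\Pi(w)\}$ that contains $w$. This sublevel set has finitely many components, so $\Sigma$ is compact and relatively open in it. A minimizer of $\Pi$ on $\Sigma$ is thus a local minimizer on $Q\cap W$. Its whole component of local minimizers lies in $\Sigma$, so $\Sigma$ meets $P_\sigma$. On $\Sigma$ we have $\Phi\le\Phi(w)+2\sigma/3$.

*Step 2.* Call a pair $(c,A)$ *deep* if $c\in\eta\mathbb Z$, $c\le\max_W\Phi+2\eta$, and $A$ is a component of $W\cap\{\Phi<c\}$ with $\inf_A\Phi\le c-\eta$. We count the deep pairs.

For a deep pair, choose $\sigma=2^i\eta$, $i\ge0$, with $\sigma\le c-\inf_A\Phi<2\sigma$. Apply Step 1 to a point $w\in A$ with $\Phi(w)<\inf_A\Phi+\sigma/3$. The resulting connected set lies in $A$. Hence $A$ contains a point $p\in P_\sigma$, and $\Phi(p)<c<\Phi(p)+2\sigma$.

Given $p$, there are at most $3\cdot2^i$ such levels $c$, and $(p,c)$ determines $A$. Since $q>1$, the number of deep pairs is at most

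$$\sum_{i\ge0}3\cdot2^i\,C\,(2^i\eta)^{-q}\le C'\eta^{-q}.$$

*Step 3.* For each deep pair, $\chi(A)$ is an interval. Discard all $t$ within distance $\varepsilon$ of an endpoint of one of these intervals. This removes a set of measure at most $4C'\varepsilon\eta^{-q}$.

Let $t$ be a remaining value with $v(t)<\infty$, and let $v(t)$ be attained at $w_0$. Choose $c\in\eta\mathbb Z$ with $v(t)+\eta\le c<v(t)+2\eta$, and let $A$ be the component of $W\cap\{\Phi<c\}$ containing $w_0$. The pair $(c,A)$ is deep. The interval $\chi(A)$ meets $[t-\varepsilon,t+\varepsilon]$ but has no endpoint there, so it extends beyond both ends. Since $A$ is connected and relatively open in the convex set $W$, it is path connected. Hence $V(t)\le c<v(t)+2\eta$. □

We also use two published results.

- (Moreira, 2001.) Let $H$ be a $C^r$ map from an open subset of $\mathbb R^j$ to $\mathbb R^m$, and let $p$ be an integer with $0\le p<m\le j$. Then the image of $\{\operatorname{rank}DH\le p\}$ has zero Hausdorff measure in dimension $p+(j-p)/r$.
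- (Poincaré–Miranda; see Kulpa, 1997.) A continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$-th component is nonpositive on one facet orthogonal to the $i$-th axis and nonnegative on the other.

*Proof of Theorem 2.* Since $\mathcal Z$ is finite, it suffices to treat one fixed $y$, which we drop from the notation. Only right-hand sides with $\varphi(a,b)<\infty$ need to be considered. Put $\rho=m$ in the first case of (5) and $\rho=m-1$ in the second.

*Step 1: coordinates.* Call $\bar x\in X$ *good* if $DH(\bar x)$ has rank at least $\rho$ on the direction space $T$ of the face of $X$ that contains $\bar x$ in its relative interior.

We claim that, for almost every $b$, all points of $X\cap H^{-1}(b)$ are good. This is trivial if $\rho=0$. Faces of dimension $j<m$ have a null image. On a face of dimension $j$ with $m\le j\le m+d$, apply Moreira's theorem with $p=\rho-1$. The dimension in that theorem is at most

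$$m-1+\frac{d+1}{r}\le m\quad\text{if }\rho=m,\qquad m-2+\frac{d+2}{r}\le m\quad\text{if }\rho=m-1.$$

This proves the claim.

At a good point $\bar x$, choose a $\rho$-dimensional subspace $T_1\subset T$ and $\rho$ components $H'$ of $H$ such that $DH'(\bar x)$ is invertible on $T_1$. Let $T_2$ be a complement of $T_1$ in the direction space of $X$. Near $\bar x$, the set $X-\bar x$ coincides with a polyhedral cone that is invariant under translations by $T_1$. So, for small $w_1\in T_1$ and $w\in T_2$, whether $\bar x+w_1+w$ belongs to $X$ depends only on $w$.

Inverting the map $\bar x+w_1+w\mapsto(H'(\bar x+w_1+w),w)$ gives a $C^r$ chart

$$\kappa:U\times W\to X,\qquad H'(\kappa(u,w))=u.$$

Here $U\subset\mathbb R^\rho$ is a closed cube, $W\subset T_2$ is a polytope, and $\dim T_2\le d+1$. The image contains a relatively open neighborhood $O_\kappa$ of $\bar x$ in $X$ with $H'(O_\kappa)\subset\operatorname{int}U$. We fix countably many charts whose sets $O_\kappa$ cover the good points.

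For $b$ as in the claim, finitely many of these sets, each meeting $H^{-1}(b)$, cover $X\cap H^{-1}(b)$. They also cover $X\cap\{|H-b|\le\varepsilon\}$ for small $\varepsilon$.

*Step 2: an exact penalty.* We use the almost-everywhere calmness argument of Clarke (1976). The function $s\mapsto\varphi(a+s\mathbf 1,b)$ is nonincreasing, so it is differentiable at almost every point where it is finite. The property $|\varphi(a+s\mathbf 1,b)-\varphi(a,b)|=O(|s|)$ defines a Borel set of right-hand sides, because $\varphi$ is lower semicontinuous and it suffices to test $s=\pm2^{-k}$.

By Fubini's theorem and the boundedness of $F$, almost every $(a,b)$ with $\varphi<\infty$ therefore admits $M\in\mathbb N$ with

$$\varphi(a+s\mathbf 1,b)\ge\varphi-Ms\ \ \text{for all }s\ge0,\qquad \varphi(a-s\mathbf 1,b)\le\varphi+Ms\ \ \text{for small }s\ge0.\tag{7}$$

For $k,L\in\mathbb N$ put

$$\eta_k=2^{-k},\qquad \Gamma=\max_i\,(G_i-a_i),\qquad \Phi_{L,k}=F+L\max\{0,\Gamma+\eta_k\}.$$

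*Step 3: restoring the equations.* If $\rho=m-1$, put $q=(d+1)/r>1$ and $\varepsilon_k=\eta_k^qk^{-2}$. If $\rho=m$, put $\varepsilon_k=c_0\eta_k$ with a sufficiently small $c_0=c_0(a,b)\in(0,1/2]$. We show that the following holds for almost every $(a,b)$, for $L\in\{M,3M+12\}$, and for all large $k$.

**(P)** *If $x_0\in X$, $|H(x_0)-b|\le\varepsilon_k$, and $\tilde H$ is continuous with $|\tilde H-H|\le\varepsilon_k$, then some $x\in X$ satisfies $\tilde H(x)=b$ and $\Phi_{L,k}(x)\le\Phi_{L,k}(x_0)+3\eta_k$.*

Write $x_0=\kappa(u_0,w_0)$ in one of the finitely many charts selected in Step 1. Let $\Lambda$ be a Lipschitz constant of $H\circ\kappa$ and $\Phi_{L,k}\circ\kappa$ for all these charts. It can be chosen independently of $k$.

If $\rho=m$, the Poincaré–Miranda theorem gives $u$ with $|u-b|\le\varepsilon_k$ and $\tilde H(\kappa(u,w_0))=b$. The value of $\Phi_{L,k}$ changes by at most $2\Lambda\varepsilon_k$, so (P) holds for small $c_0$.

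Now let $\rho=m-1$. After reordering components, write $H(\kappa(u,w))=(u,\chi(u,w))$ and $b=(\bar u,t)$. For any fixed chart and fixed $L$, $a$ and $\bar u\in U$, apply Lemma 1 with

$$\Phi=\Phi_{L,k}(\kappa(\bar u,\cdot)),\qquad \chi=\chi(\bar u,\cdot),\qquad \eta=\eta_k,\qquad \varepsilon=\varepsilon_k':=\eta_k^qk^{-3/2}.$$

Here $\Phi$ is a maximum of $\ell_g+1$ functions whose $C^r$ norms are bounded independently of $k$. So the set (6) has measure $O(k^{-3/2})$. By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many of these sets.

As functions of $(a,\bar u,t)$, the quantity $v$ is lower semicontinuous and $V$ is upper semicontinuous. The exceptional set is therefore Borel, and it is null by Fubini's theorem. We discard the union of these null sets over the countably many charts and all $L\in\mathbb N$.

For the remaining $(a,b)$ and large $k$, we have $|\chi(\bar u,w_0)-t|\le(1+\Lambda)\varepsilon_k\le\varepsilon_k'$. Hence $v(t)\le\Phi_{L,k}(x_0)+\Lambda\varepsilon_k$. Since $t$ is not in (6), there is a path $w(\cdot)$ in $W$ with

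$$\chi(\bar u,w(0))<t-\varepsilon_k',\qquad\chi(\bar u,w(1))>t+\varepsilon_k',$$

$$\Phi_{L,k}(\kappa(\bar u,w(s)))\le\Phi_{L,k}(x_0)+2\eta_k+(\Lambda+1)\varepsilon_k\qquad\text{for } s\in[0,1].$$

For large $k$ the cube $\{|u-\bar u|\le\varepsilon_k\}$ lies in $U$. On its product with $[0,1]$, consider

$$(u,s)\mapsto\tilde H(\kappa(u,w(s)))-b.$$

The first $m-1$ components are within $\varepsilon_k$ of $u-\bar u$. The last component is within $(1+\Lambda)\varepsilon_k\le\varepsilon_k'$ of $\chi(\bar u,w(s))-t$. The Poincaré–Miranda theorem thus gives a zero. At the corresponding point $x$,

$$\Phi_{L,k}(x)\le\Phi_{L,k}(x_0)+2\eta_k+(2\Lambda+1)\varepsilon_k.$$

Since $\varepsilon_k/\eta_k\to0$, property (P) follows.

*Step 4: the estimate.* Let $k$ be large, so that in particular $\varepsilon_k\le\eta_k/2$. By the first inequality in (7), $\Phi_{M,k}\ge\varphi$ on $X\cap H^{-1}(b)$. Applying (P) with $\tilde H=H$ gives

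$$\Phi_{M,k}\ge\varphi-3\eta_k\qquad\text{on }X\cap\{|H-b|\le\varepsilon_k\}.\tag{8}$$

Consider any $\varepsilon_k$-perturbation. Its feasible points satisfy $\Gamma\le\varepsilon_k$ and $|H-b|\le\varepsilon_k$. By (8), they satisfy $F\ge\varphi-(2M+3)\eta_k$.

For the upper bound, let $L=3M+12$ and let $x_0$ attain $\varphi(a-\eta_k\mathbf 1,b)$. By (7), $\Phi_{L,k}(x_0)\le\varphi+M\eta_k$. Property (P) gives $x$ with

$$\tilde H(x)=b,\qquad F(x)\le\Phi_{L,k}(x)\le\varphi+(M+3)\eta_k.$$

Inequality (8) applies at $x$. Subtracting it yields

$$(2M+12)\max\{0,\Gamma(x)+\eta_k\}\le(M+6)\eta_k.$$

Hence $\Gamma(x)\le-\eta_k/2\le-\varepsilon_k$, and $x$ is feasible for the perturbation. Altogether,

$$\Delta(\varepsilon_k)\le(2M+4)\eta_k.$$

Finally, $\Delta$ is nondecreasing. For $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$ we have $k\le\log_2(1/\varepsilon)$, and therefore $\eta_k=2\eta_{k+1}=O(\omega(\varepsilon))$. □

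## 4. Convergence of MINLPs with discretized ODEs

### 4.1. The main theorem

**Assumption 1.** *For each $(x,y)\in K$, the Cauchy problem in (1) has a unique solution, with terminal state $S(x,y)$. The functions $\psi_0,S,f,g,h$ are continuous. On compact sets, $f,g,h$ are uniformly Lipschitz continuous in their last argument.*

**Assumption 2.** *For small $\tau$, the discrete terminal state $S_\tau(x,y)=z_N$ is continuous on $K$, and*

$$\varepsilon(\tau):=\max_K|S_\tau-S|\to0\qquad\text{as }\tau\to0.$$

Assumption 2 holds if $\Theta$ is continuous, uniformly Lipschitz in $z$, and equal to $\psi$ at $\tau=0$. Indeed, the local errors are then $o(\tau)$ uniformly on $K$, and the discrete Gronwall inequality applies. This covers all consistent Runge–Kutta methods when $\psi$ is continuous and uniformly Lipschitz in $z$. For a method of order $p$ and smooth $\psi$, one has $\varepsilon(\tau)=O(\tau^p)$; see Hairer, Nørsett and Wanner (1993).

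Problem (1) is Problem (3) for the *reduced data*

$$(F,G,H)(x,y)=(f,g,h)\big(x,y,\psi_0(x,y),S(x,y)\big).$$

These are of class $C^r$, or have subanalytic graphs, if $f,g,h,\psi_0,S$ are of class $C^r$ or real analytic, respectively.

**Theorem 3.** *Let Assumption 1 hold. In (a), (c) and (d), let the method be any one that satisfies Assumption 2.*

*(a) If (SV) holds, then $\varphi(\tau)\to\varphi$. Moreover, every accumulation point of minimizers $(x_\tau,y_\tau)$ of (2) solves (1), and $y_\tau$ is the integer part of a solution of (1) for all small $\tau$.*

*(b) Suppose that $\psi$ is continuous and uniformly Lipschitz in $z$. Suppose also that $(g,h)$ is the sum of a function of $(x,y,z(0))$ and $\mathbf Mz(1)$, where $\mathbf M$ is a constant matrix of full row rank. If (SV) fails, there is a consistent and stable one-step method that satisfies Assumption 2 with $\varepsilon(\tau)=O(e^{-1/\tau})$ and has $\liminf_{\tau\to0}\varphi(\tau)>\varphi$.*

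*(c) If (SV) holds and the reduced data have subanalytic graphs, then $|\varphi(\tau)-\varphi|=O(\varepsilon(\tau)^\gamma)$ for some $\gamma>0$ independent of the method. For $C^1$ reduced data, one regular global minimizer implies (SV), and the error is $O(\varepsilon(\tau))$ if all global minimizers are regular.*

*(d) Let the reduced data be of class $C^r$, $r\ge1$, and let $m\le1$ or $r\ge1+d/2$. There is a null set of right-hand sides, independent of the method, such that every other $(a,b)$ has the following properties. Condition (SV) holds, Problems (1) and (2) have the same feasible integer assignments for small $\tau$, and*

$$|\varphi(\tau)-\varphi|=O\big(\omega(\varepsilon(\tau))\big)$$

*with $\omega$ from (5). The constant may depend on $(a,b)$.*

*Proof.* After eliminating the states, Problem (2) is a $C\varepsilon(\tau)$-perturbation of (3). Hence $|\varphi(\tau)-\varphi|\le\Delta(C\varepsilon(\tau))$, and Theorem 1 gives (c) and the first claim of (a).

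By uniform convergence, an accumulation point of discrete minimizers is feasible for (1) and has objective value $\lim\varphi(\tau)=\varphi$. Since $K$ is compact and $\mathcal Z$ is finite, the claim on $y_\tau$ follows.

For (d), apply Theorem 2 to each $y\in\mathcal Z$ separately. For small $\tau$, the exact and discrete values for that $y$ are then both finite or both infinite, and they differ by $O(\omega(\varepsilon(\tau)))$. Condition (SV) follows from Theorem 1(a).

For (b), let $c>\varphi$ be as in Theorem 1(a). For $\tau=1/N$, take an $e^{-N}$-perturbation that has no feasible point with $F\le c$. A right inverse of $\mathbf M$ gives a continuous function $\delta_\tau=O(e^{-N})$ on $K$ with

$$\mathbf M\delta_\tau=(\tilde G-G,\ \tilde H-H).$$

Extend $\psi$ constantly in $t$ beyond $t=1$, and put $\zeta_\tau(t)=z(t;x,y)+t\,\delta_\tau(x,y)$. Define

$$\Theta(t,z,x,y,\tau)=\psi(t,z,x,y)+\left[\frac{\zeta_\tau(t+\tau)-\zeta_\tau(t)}{\tau}-\psi(t,\zeta_\tau(t),x,y)\right],$$

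and set $\Theta=\psi$ for all other values of $\tau$. The bracket is independent of $z$ and tends to zero uniformly. So the method is consistent, and it is stable with the Lipschitz constant of $\psi$.

By induction, $z_j=\zeta_\tau(j\tau)$, and thus $S_\tau=S+\delta_\tau$. The constraints of (2) become $\tilde G\le a$ and $\tilde H=b$. Hence $\liminf\varphi(\tau)\ge c$. □

**Remark 1.** The hypotheses of Hante and Schmidt (2019, Theorem 2) include LICQ, and hence MFCQ, at the global minimizers. Suppose that $x$ can be confined to a box that contains these minimizers in its interior, and that Assumption 2 holds. Then Theorem 3 gives their conclusion, together with the full order of the method and convergence of the solutions. It does not use integer stability, second-order conditions, strict complementarity or linearity in $z(1)$.

**Remark 2.** Parts (a), (c) and (d) use only the maps $S$ and $S_\tau$. They remain valid if $S(x,y)$ is a finite-dimensional output of a partial differential equation and $S_\tau$ is a continuous, uniformly convergent approximation.

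**Example 1.** Boundedness and both requirements of Assumption 2 are needed even under the hypotheses of Hante and Schmidt. Each of the following scalar problems satisfies those hypotheses and has $\varphi=0$.

1. Let $x\in\mathbb R$, $\dot z=z$, $z(0)=x$ and $f=x^2-x^2(z(1)-ex)^2$. Euler's method gives $\varphi(\tau)=-\infty$.
2. Let $X=[-2,2]$, $\psi=\psi_0=0$ and $f=x^2-z(1)$. For $\tau>0$ take $\Theta=\beta(x/\tau)$, where $\beta$ is continuous, is supported in $[1,2]$ and has maximum $1$. The method converges pointwise, but $\varphi(\tau)\to-1$.
3. Let $X=[-2,2]$, $\psi=\psi_0=0$ and $f=x$, with the constraint $x(x-1)+z(1)=0$. Take $\Theta=\tau$ at $x=0$ and $\Theta=0$ elsewhere. The method converges uniformly, but $\varphi(\tau)=1$.

### 4.2. Sharpness of the threshold and the exponent

**Theorem 4.** *Let $d\ge1$ and $X=[0,1]^{m+d}$. In each of the following cases there is an instance of (1) with the stated property. The instance has $C^r$ data, the ODE $\dot z=z$, no inequalities and constraints affine in $z(1)$, and it is feasible for all $b\in[0,1]^m$.*

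*(a) Let $m\ge2$ and $1\le r<1+d/2$. For every consistent Runge–Kutta method and almost every $b\in[0,1]^m$, Problem (2) is infeasible for all small $\tau$.*

*(b) Let $m\ge1$, $1\le r<d+1$ and $\gamma>r/(d+1)$. For every consistent Runge–Kutta method and almost every $b\in[0,1]^m$,*

$$\limsup_{\tau\to0}\frac{|\varphi(\tau)-\varphi|}{\varepsilon(\tau)^\gamma}=\infty.$$

The proof starts from Cantor-set maps of the kind used by Whitney (1935), Kaufman (1979) and Bates (1992). Part (a) combines them with a set that has one large projection and null projections nearby, in the spirit of Falconer (1986).

*Proof.* For $\dot z=z$, a Runge–Kutta method gives $z_N=R(\tau)^Nz_0$ with a rational function $R$. Put $\theta(\tau)=e-R(\tau)^N$. Consistency gives $\theta(\tau)\to0$. The function $R-\exp$ is analytic near $0$ and not identically zero, so $\theta(\tau)\ne0$ for small $\tau$.

Fix a dimension $D$ and an integer $P\ge2$, and put $\lambda=1/(3P)$. The only level-$0$ cube is $[0,1]^D$. Split each level-$(k-1)$ cube into $P^D$ congruent *level-$k$ cells*, labeled by a fixed set of $P^D$ digits. The *level-$k$ cubes* are the middle-third cubes of these cells. They have side $\lambda^k$. Let $\mathcal C$ be the set of points that lie in a cube of every level. Its points correspond bijectively to digit sequences.

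Choose smooth functions $\beta,\tilde\beta$ with values in $[0,1]$ and compact support in $(0,1)^D$ such that:

- $\beta=1$ near the middle-third cube;
- $\tilde\beta=0$ on that cube, and $\tilde\beta=1$ on $\{0<\beta<1\}$.

Let $\beta_k$ and $\tilde\beta_k$ consist of rescaled copies on all level-$k$ cells, extended by zero. Let $i_k(x)$ be the digit of the level-$k$ cell that contains $x$; it is needed only where $\beta_k(x)\neq0$. The function $\tilde\beta_k$ has $C^r$ norm $O(\lambda^{-rk})$, and so has $\beta_k$ multiplied by any fixed function of $i_k$.

A point $x\in[0,1]^D\setminus\mathcal C$ has an *exit level* $k$: it lies in a level-$(k-1)$ cube but in no level-$k$ cube. At this point, $\beta_j=1$ and $\tilde\beta_j=0$ for $j<k$, while $\beta_j=\tilde\beta_j=0$ for $j>k$.

(a) Let $D=d+2$. Since $r<D/2$, we can choose a perfect square $P$ such that $B=P^{D/2}$ satisfies $B\lambda^r>1$. Use the digit set $\{0,\dots,B-1\}^2$.

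Take a real sequence $(c_k)$ that is unbounded above and below and satisfies $c_{k+1}-c_k\to0$. Every real number is an accumulation point of it, and $c_k=O(k)$. The series

$$U=\sum_{k\ge1}B^{-k}i_k\beta_k,\qquad V=\sum_{k\ge1}c_kB^{-k}i_k\beta_k$$

define $C^r$ maps into $\mathbb R^2$, and $U(\mathcal C)=[0,1]^2$. For $x=(x',x'')\in[0,1]^D\times[0,1]^{m-2}$ put

$$f=0,\qquad z(0)=V(x'),\qquad h=\big(U(x')+z(1)-e\,z(0),\ x''\big).$$

The exact constraint map is $(U(x'),x'')$ and the discrete one is $(U(x')-\theta(\tau)V(x'),x'')$. There are only countably many step sizes. It therefore suffices to show that $U-\theta V$ has a null image for every $\theta\ne0$.

The points with exit level $k$ are mapped into finitely many line segments. So the complement of $\mathcal C$ has a null image. By fixing the first $k$ digits, we cover the image of $\mathcal C$ with $B^{2k}$ squares of side $2B^{-k}T_k$, where

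$$T_k=\sum_{j\ge1}B^{1-j}\,|1-\theta c_{k+j}|.$$

Its area is therefore at most $4T_k^2$ for every $k$. We have

$$|1-\theta c_{k+j}|\le|1-\theta c_k|+j\,|\theta|\sup_{i\ge k}|c_{i+1}-c_i|.$$

Hence $T_k\to0$ along a subsequence on which $c_k\to1/\theta$. This proves (a).

(b) Let $D=d+1$ and $B=P^D$, with digits $0,\dots,B-1$. Fix $s\in(r,\gamma D)$ and put $\mu=\lambda^s\le1/6$. Choose $P$ so large that $B\lambda^r>1$ and $\mu B^\gamma>1$. Write $\langle i\rangle\in\{0,1\}$ for the parity of $i$. The functions

$$U=\sum_{k\ge1}B^{-k}i_k\beta_k,\qquad F=\sum_{k\ge1}\mu^k\big(\langle i_k\rangle\beta_k+2\tilde\beta_k\big)$$

are of class $C^r$, and $U(\mathcal C)=[0,1]$. For $x=(x',x'')\in[0,1]^D\times[0,1]^{m-1}$ put

$$f=F(x'),\qquad z(0)=1,\qquad h=\big(U(x')+z(1)-e,\ x''\big).$$

Then $\varepsilon(\tau)=|\theta(\tau)|$.

Let $t\in(0,1)$ be irrational, with base-$B$ digits $t_j$. Exactly one point of $\mathcal C$ solves $U=t$, and its cost is

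$$v(t)=\sum_{j\ge1}\mu^j\langle t_j\rangle.$$

Consider any other solution, with exit level $k$. It has $0<\beta_k<1$ because $t$ is irrational, and it has $i_j=t_j$ for $j<k$. Its cost is at least $\sum_{j<k}\mu^j\langle t_j\rangle+2\mu^k>v(t)$. Consequently, for almost every $b\in[0,1]^m$ and all small $\tau$,

$$\varphi=v(b_1),\qquad\varphi(\tau)=v(b_1+\theta(\tau)).$$

Define $k=k(\tau)$ by $B^{-k-1}\le|\theta(\tau)|<B^{-k}$, and let

$$E_\tau=\{t:\lfloor B^kt\rfloor\ne\lfloor B^k(t+\theta(\tau))\rfloor\}.$$

This set has period $B^{-k}\to0$ and density at least $1/B$. So, for every $\tau_0$, the complement of $\bigcup_{\tau<\tau_0}E_\tau$ fills at most the fraction $1-1/B$ of any interval. By Lebesgue's density theorem, it is null. Thus almost every $b_1$ lies in $E_\tau$ for arbitrarily small $\tau$.

For such $\tau$, the expansions of $b_1$ and $b_1+\theta(\tau)$ first differ at some position $j\le k$. Since $|\theta(\tau)|<B^{-j}$, the two digits there differ by exactly one. Therefore

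$$|\varphi(\tau)-\varphi|\ge\mu^j-\sum_{i>j}\mu^i\ge\tfrac45\mu^k\ge\tfrac45(\mu B^\gamma)^k\,\varepsilon(\tau)^\gamma.$$

Since $\mu B^\gamma>1$, the claim follows. □

**Remark 3.** In (a), add a binary variable $y$, take $f=y$, and replace $h$ by $(1-y)h+y(x_1,\dots,x_m)$. For almost every $b\in[0,1]^m$ and all small $\tau$, the discretization then selects the wrong integer decision, with $\varphi=0$ and $\varphi(\tau)=1$.

In (b), along the step sizes used, the exact and discrete minimizers lie in different level-$k$ cubes. Their distance is at least $\lambda^k\ge\varepsilon(\tau)^{\log(3P)/(D\log P)}$, and this exponent is close to $1/(d+1)$ for large $P$. For $r>1$, the rate in Theorem 3(d) therefore cannot be derived from an estimate for the minimizers and Lipschitz continuity of the objective.

## 5. Case study: pipe sizing in gas networks

We return to the sizing problem of Hante and Schmidt (2019, Section 5) on a connected directed graph with nodes $\mathcal V$ and pipes $\mathcal A$. A design $y\in\mathcal Z$ assigns a diameter to each pipe and determines the cost. The continuous variables are the flows $q_e$ and the node pressures $p_v$. Along a pipe, the stationary momentum equation reads

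$$p'=-\frac{\alpha\,q|q|\,p}{p^2-\nu q^2},\tag{9}$$

with constants $\alpha,\nu>0$ that depend on the pipe and its diameter.

Let $G\le a$ collect the pressure and flow bounds. We assume that they are subsonic in the following sense: they lie strictly inside ranges $0<p_0\le p_v\le p_1$ and $|q_e|\le q_0$, where $\nu q_0^2<p_0^2$ for all pipes and diameters. Let $X$ be given by these ranges and Kirchhoff's law. If the pressure is prescribed at one node, we place that equation in $X$ instead of in $G$.

We replace $p$ by $\max\{p,p_0\}$ on the right of (9). This makes the equation globally Lipschitz in $p$. It changes no feasible point of (1), because the pressure is monotone along each pipe.

Let $P_e(p_u,q_e)$ be the outlet pressure of the pipe $e=(u,v)$. The equality constraints are $H_e=p_v-P_e(p_u,q_e)=0$. For each design put

$$s_y=\min\Big\{\max_i\,(G_i(x)-a_i):\ x\in X,\ H(x,y)=0\Big\}.$$

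**Corollary 1.** *Suppose that $s_y\ne0$ for all $y\in\mathcal Z$. For every method satisfying Assumption 2 and all small $\tau$, the exact and discretized problems have the same feasible designs, and $\varphi(\tau)=\varphi$.*

*Proof.* If $s_y>0$, the design is infeasible, and by (4) it remains so for small $\tau$. Let $s_y<0$, attained at $\bar x$. Fix the pressure at one node, the prescribed one if there is one. Together with Kirchhoff's law, this defines an affine space through $\bar x$ of dimension

$$(|\mathcal A|-|\mathcal V|+1)+(|\mathcal V|-1)=|\mathcal A|=m.$$

A small closed ball around $\bar x$ in this space lies in $X\cap\{G<a\}$.

We show that $H$ is injective on this ball, using the standard monotonicity argument for network flows; compare Vuffray, Misra and Chertkov (2015). By the comparison principle for (9), $P_e$ is strictly increasing in $p_u$ and strictly decreasing in $q_e$.

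Let $(q,p)$ and $(\hat q,\hat p)$ have the same image under $H$, and suppose that $\mathcal V^+=\{v:p_v>\hat p_v\}$ is nonempty. This set omits the fixed node, so some pipe joins it to its complement. For every pipe $e=(u,v)$,

$$p_v-\hat p_v=P_e(p_u,q_e)-P_e(\hat p_u,\hat q_e).$$

It follows that $q_e>\hat q_e$ on pipes leaving $\mathcal V^+$ and $q_e<\hat q_e$ on pipes entering it. This contradicts Kirchhoff's law. By symmetry $p=\hat p$, and then $q=\hat q$.

A continuous injective map from a closed ball in $\mathbb R^m$ to $\mathbb R^m$ has nonzero Brouwer degree at the image of the center (Deimling, 1985, Chapter 1). So $0$ is a stable value of $H$ on the ball. Theorem 3(a), applied to this single design, gives feasibility for small $\tau$. □

Widening all bounds by $s$, within the subsonic ranges, replaces $s_y$ by $s_y-s$. The conclusion can therefore fail for at most $|\mathcal Z|$ values of $s$. The one-pipe counterexample of Hante and Schmidt has $s_y=0$. The corollary allows cycles and vanishing flows, although $q|q|$ is not twice differentiable at $q=0$.

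## 6. Conclusion

For bounded problems and continuous, uniformly convergent discretizations, condition (SV) ensures convergence of the optimal values and subsequential convergence of the minimizers. For almost every right-hand side, this condition and the stability of the integer feasible set follow from $C^r$ smoothness alone, exactly when $m\le1$ or $r\ge1+d/2$. For $C^2$ data this means $m\le1$ or $d\le2$. Within this range, if $m\ge1$ and $r<d+1$, the order of the method is multiplied in the worst case by $r/(d+1)$, up to a logarithm.

Two questions remain open. We have not decided whether the logarithm in (5) is needed. Also, the necessity of (SV) is proved only under a rank assumption and for the class of all one-step methods, so a weaker condition may suffice for a particular scheme.
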